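\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\amat{\mathbf{A}}
\def\bmat{\mathbf{B}}
\def\cmat{\mathbf{C}}
\def\dmat{\mathbf{D}}
\def\gmat{\mathbf{G}}
\def\hmat{\mathbf{H}}
\def\imat{\mathbf{I}}
\def\kmat{\mathbf{K}}
\def\lmat{\mathbf{L}}
\def\mmat{\mathbf{M}}
\def\pmat{\mathbf{P}}
\def\qmat{\mathbf{Q}}
\def\xmat{\mathbf{X}}
\def\zmat{\mathbf{Z}}
\def\sig{\mathbf{\Sigma}}
\def\x{\mathbf{x}}
\def\z{\mathbf{z}}
\def\dvec{\mathbf{d}}
\def\fvec{\mathbf{f}}
\def\gvec{\mathbf{g}}
\def\hvec{\mathbf{h}}
\def\rvec{\mathbf{r}}
\def\uvec{\mathbf{u}}
\def\vvec{\mathbf{v}}
\def\wvec{\mathbf{w}}
\def\yvec{\mathbf{y}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
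\def\tlin{\theta_{\rm lin}}
\def\tstar{\theta^\star}
\def\that{\widehat\theta}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{Minimax Label Selection for Ridge Regression via Imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge leverage sampling recovers the full-data ridge model to accuracy $\eps$ from roughly $k_\lambda/\eps^2$ labelled points, where $k_\lambda$ is the statistical dimension.
Mendoza-Smith used such a guarantee, for noiseless linear labels, to justify leverage scores as data values.
We show that in this setting the right number of labels is of order $k_\lambda/\eps$, and we find the exact constant.
On every dataset, $m$ labels suffice for a normalized mean squared error of at most $\frac{4}{27}(k_\lambda/m)^2$, and no method, adaptive or not, can lower the constant $\frac4{27}$.
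An explicit unbiased estimator attains $(k_\lambda/m)^2$ from an ordinary i.i.d.\ ridge leverage sample.
For failure probability $\delta$ in dimension $d$, we show that the optimal number of labels has order $\min\{d,\ k_\lambda\sqrt{\log(1/\delta)}/\eps,\ k_\lambda/\eps^2\}$.
The gain comes from using the unlabelled points in the final fit: training on a weighted subset alone cannot improve on $k_\lambda/\eps^2$.
\end{abstract}

When features are cheap and labels are expensive, a learner must decide which labels are worth acquiring.
For ridge regression the standard guide is the \emph{ridge leverage score}~\cite{alaoui2015,cohen2017}.
Mendoza-Smith~\cite{mendoza2025} proposed these scores as a geometric form of data valuation and supported the proposal with a theorem on decision quality: under noiseless linear labels, a leverage-sampled subset yields a model that is $\eps$-close to the full-data optimum, with a sample size that grows as $k_\lambda/\eps^2$.
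Spectral sparsification achieves this size without logarithmic factors~\cite{batson2012,cohen2016}, and the optimal coresets and active regression algorithms for the ridge objective~\cite{kacham2020,devvrit2021} lead to the same bound.
To our knowledge, $O(k_\lambda/\eps^2)$ is the best bound in terms of $k_\lambda$ that has been proved for this guarantee.

Here we keep the assumptions and the error measure of~\cite{mendoza2025} and determine how many labels the guarantee requires.
Computing leverage scores already involves every feature vector, so we allow the final fit to use them too.
We make three contributions:
(i) we reduce the number of labels from order $k_\lambda/\eps^2$ to $\lceil 2k_\lambda/(\sqrt{27}\,\eps)\rceil$ in mean square, and prove that the constant is optimal;
(ii) we obtain the same quadratic gain from the i.i.d.\ sample used in~\cite{mendoza2025}, with an unbiased estimator and a tight tail bound; and
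(iii) we determine the optimal number of labels at every confidence level, up to absolute constants.
The main new ingredient is a sharp inequality for the residual of volume sampling (Lemma~\ref{lem:key}).

\section{Recovering the ridge solution from few labels}

\paragraph{Ridge leverage and decision quality}
Let $\xmat\in\R^{n\times d}$ be a nonzero matrix with rows $\x_i^\top$, let $\yvec\in\R^n$, and fix $\lambda>0$. Write
\[
\amat:=\xmat^\top\xmat+\lambda\imat,\qquad
R(\theta):=\tfrac12\|\xmat\theta-\yvec\|_2^2+\tfrac\lambda2\|\theta\|_2^2,\qquad
\tstar:=\amat^{-1}\xmat^\top\yvec,
\]
and $\|\theta\|_\amat^2:=\theta^\top\amat\theta$.
Since $R(\theta)-R(\tstar)=\frac12\|\theta-\tstar\|_\amat^2$, parameter error and excess risk are interchangeable.
The ridge leverage scores $\ell_i^{(\lambda)}$ are the diagonal entries of $\hmat:=\xmat\amat^{-1}\xmat^\top$. Their sum is $k_\lambda$, and we put $p_i:=\ell_i^{(\lambda)}/k_\lambda$.
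Unless we say otherwise, $\yvec=\xmat\tlin$ for a fixed unknown $\tlin\in\R^d$, and the goal is
\begin{equation}
\|\that-\tstar\|_\amat\le\eps\|\tlin\|_\amat,
\qquad\text{equivalently}\qquad
R(\that)-R(\tstar)\le\tfrac12\eps^2\|\tlin\|_\amat^2. \tag{Q}\label{eq:Q}
\end{equation}
This is conclusion (Q) of~\cite[Theorem~3]{mendoza2025}, with $4\eps$ renamed $\eps$.
An \emph{$m$-label method} knows $\xmat$ and $\lambda$, reads at most $m$ entries of $\yvec$, possibly at random and adaptively, and returns $\that$.

The method of~\cite{mendoza2025} draws $m$ indices i.i.d.\ from $p$ and solves the reweighted ridge problem.
Its sample size is stated there as $O((k_\lambda+\log(2d/\delta))/\eps^2)$ for failure probability $\delta$.
The tail bound in that proof calls for the product $O(k_\lambda\log(2d/\delta)/\eps^2)$, and we will see that the additive form cannot hold for i.i.d.\ sampling.
Deterministic row selection needs $O(k_\lambda/\eps^2)$ rows~\cite{cohen2016}.
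Building on Chen and Price~\cite{chen2019}, Devvrit, Rajaraman and Awasthi~\cite{devvrit2021} obtain $R(\that)\le(1+\eta)R(\tstar)$ from $O(k_\lambda/\eta)$ labels, and show that this is optimal for unrestricted labels. Gajjar et al.~\cite{gajjar2026} prove related bounds under ellipsoidal constraints.
Because $R(\tstar)$ can be comparable to $\|\tlin\|_\amat^2$, a relative-error bound gives \eqref{eq:Q} only for $\eta$ of order $\eps^2$, which again costs $k_\lambda/\eps^2$ labels.

\paragraph{The exact minimax error}
An \emph{$m$-label imputation rule} is a random matrix $\lmat\in\R^{n\times n}$ with at most $m$ nonzero columns, whose law depends only on $\xmat$ and $\lambda$.
It returns
\[
\that:=\amat^{-1}\xmat^\top\lmat\yvec,
\]
the ridge model trained on all $n$ points with the imputed labels $\lmat\yvec$.
Such a rule is linear and non-adaptive. Our main result says that it is nevertheless minimax among all methods.

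\begin{theorem}[Exact minimax error]\label{thm:main}
For every $\xmat$, $\lambda>0$ and $m\ge1$ there is an $m$-label imputation rule such that, for all $\tlin\in\R^d$,
\begin{equation}\label{eq:main}
\E\|\that-\tstar\|_\amat^2\;\le\;\frac4{27}\Big(\frac{k_\lambda}{m}\Big)^2\|\tlin\|_\amat^2 .
\end{equation}
Conversely, for every $\lambda>0$, every even $m$ and every $k\in(0,3m/2)$, there is a matrix $\xmat$ with $k_\lambda=k$ on which no $m$-label method satisfies \eqref{eq:main} for all $\tlin$ with a constant smaller than $\frac4{27}$.
\end{theorem}

Thus $\lceil0.385\,k_\lambda/\eps\rceil$ labels give \eqref{eq:Q} in mean square, and the expected excess risk is at most $\frac2{27}(k_\lambda/m)^2\|\tlin\|_\amat^2$.
Appendix~\ref{app:main} contains the proof.
It treats a known covariance for $\tlin$ by volume sampling~\cite{deshpande2006} and then removes the covariance by convex duality.
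We also show there that a rule within a factor $1+\eta$ of \eqref{eq:main} can be found in expected time polynomial in $n$, $d$ and $1/\eta$, in exact arithmetic.

\paragraph{Why training on the subset is not enough}
A ridge model fitted to a weighted subset lies in the span of the selected rows. This alone forces the slower rate.

\begin{proposition}[Limit of subset training]\label{prop:span}
For all integers $1\le k\le m$ and every $\lambda>0$ there are $\xmat$ with $k_\lambda\le k$ and $\tlin\ne0$ such that every $\theta$ in the span of at most $m$ rows of $\xmat$ satisfies
\[
\|\theta-\tstar\|_\amat^2\ge\frac{k}{144\,m}\|\tlin\|_\amat^2 .
\]
\end{proposition}

See Appendix~\ref{app:span} for the proof.
The bound applies even when the subset and its weights are chosen with all labels in hand.
A change of estimator is therefore necessary for our improvement.
In particular, our methods bypass the two-sided spectral approximation that serves as the intermediate step (A) in~\cite{mendoza2025}, and we do not claim that it holds at our sample sizes.

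\paragraph{Noisy labels and decaying spectra}
The same argument covers arbitrary labels and adapts to the spectrum.
Let $\tau_1\ge\dots\ge\tau_n$ be the eigenvalues of $\hmat$, let $k^{(s)}:=\tau_1+\dots+\tau_s\le k_\lambda$, and let $V_r\subset\R^n$ be spanned by eigenvectors for $\tau_1,\dots,\tau_r$.

\begin{proposition}[Arbitrary labels and prescribed spectrum]\label{prop:spectrum}
For integers $0\le r\le m$ with $1\le m<n$ there is an $m$-label imputation rule such that, for every $\yvec\in\R^n$,
\begin{equation}\label{eq:dist}
\E\|\that-\tstar\|_\amat^2\le\frac{k^{(m+1)}}{m+1-r}\,\dist(\yvec,V_r)^2 .
\end{equation}
For $r=\lfloor m/2\rfloor$, the right-hand side is at most
\begin{align}
&\frac{2\,k^{(m+1)}\,\tau_{r+1}}{m}\,\|\tlin\|_\amat^2 &&\text{if }\yvec=\xmat\tlin,\label{eq:spec}\\
&\frac{2k_\lambda}{m}\Big(\|\xi\|_2+2\sqrt{\lambda k_\lambda/m}\,\|\tlin\|_2\Big)^2 &&\text{if }\yvec=\xmat\tlin+\xi\text{ and }m\ge4k_\lambda.\label{eq:noise}
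\end{align}
Conversely, for any $1>\tau_1\ge\dots\ge\tau_n>0$ with $n\ge2m$, there is an $\xmat$ for which $\hmat$ has these eigenvalues and every $m$-label method has
$\E\|\that-\tstar\|_\amat^2\ge\frac{k^{(2m)}\tau_{2m}}{4m}\|\tlin\|_\amat^2$ for some $\tlin\neq0$ with $\yvec=\xmat\tlin$.
\end{proposition}

The proof is in Appendix~\ref{app:spectrum}.
For each spectrum, \eqref{eq:spec} is thus the worst-case error, up to constant factors in the error and in $m$.
Bound \eqref{eq:noise} addresses label noise, which~\cite{mendoza2025} left for future work, and it needs no assumption on $\xi$.
Only the noise is charged at the rate $k_\lambda/m$, while the signal keeps the rate $(k_\lambda/m)^2$.

\section{Label budgets for Active Learning}

\paragraph{Independent ridge leverage samples}
The quadratic gain does not require a new sampling scheme.
Draw $i_1,\dots,i_m$ i.i.d.\ from $p$, set $\theta_0:=0$, and compute
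\begin{equation}\label{eq:kaczmarz}
\theta_t:=\theta_{t-1}+\frac{y_{i_t}-\x_{i_t}^\top\theta_{t-1}}{\ell^{(\lambda)}_{i_t}}\,\amat^{-1}\x_{i_t},
\qquad
\that:=(\imat-\lambda\amat^{-1})\,\frac1m\sum_{t=0}^{m-1}\theta_t+\frac{k_\lambda}{m}\,\theta_m .
\end{equation}
The recursion is the randomized Kaczmarz method of Strohmer and Vershynin~\cite{strohmer2009} in the $\amat$-inner product.
The output is chosen so that each iterate serves as a control variate for the next label.
Given $\amat^{-1}$ and the sample, the cost is $O(md^2)$.

\begin{theorem}[Unbiased recovery from i.i.d.\ samples]\label{thm:iid}
For every $m\ge1$ and $\tlin\in\R^d$, the estimator \eqref{eq:kaczmarz} satisfies
\[
\E\,\that=\tstar,\qquad
\E\|\that-\tstar\|_\amat^2\le\Big(\frac{k_\lambda}m\Big)^2\|\tlin\|_\amat^2 .
\]
For $\eps>0$ and $\delta\in(0,1)$, it satisfies \eqref{eq:Q} with probability at least $1-\delta$ whenever
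\[
m\ge\frac{3k_\lambda\log(6/\delta)}{\eps}.
\]
Conversely, let $k\ge1$, $\eps\le\frac18$ and $\delta<\frac12$. There is an $\xmat$ with $k_\lambda=k$ and $n=d=\lfloor k/(2\eps)\rfloor$ on which any estimator based on $m$ i.i.d.\ draws from $p$ needs $m\ge\frac{k}{8\eps}\log\frac1{2\delta}$ to satisfy \eqref{eq:Q} with probability $1-\delta$ for each $\tlin$.
\end{theorem}

We prove this in Appendix~\ref{app:iid}.
For $\eps=\frac18$ and $\delta=e^{-k}$, the lower bound has order $k^2$, whereas $k+\log(2d/\delta)=O(k)$.
This is why the sum in~\cite[Theorem~3]{mendoza2025} has to be replaced by a product.

\paragraph{The optimal budget at every confidence level}
Dependent selection improves the dependence on $\delta$.
Let $m^\star(d,k,\eps,\delta)$ be the least $m$ such that every pair $(\xmat,\lambda)$ with $d$ columns and $k_\lambda\le k$ admits an $m$-label method that, for each $\tlin$, satisfies \eqref{eq:Q} with probability at least $1-\delta$.

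\begin{theorem}[Optimal label complexity]\label{thm:confidence}
For $d\ge4$, $k\ge1$, $0<\eps\le\frac19$ and $0\le\delta\le\frac1{20}$,
\[
m^\star(d,k,\eps,\delta)=\Theta\Big(\min\Big\{d,\ \frac{k\sqrt{\log(1/\delta)}}{\eps},\ \frac{k}{\eps^2}\Big\}\Big),
\]
with absolute implied constants and $\log(1/0):=\infty$.
The upper bound is attained by non-adaptive methods, and it still holds if $\|\tlin\|_\amat$ in \eqref{eq:Q} is replaced by the smaller quantity $\sqrt\lambda\|\tlin\|_2$.
\end{theorem}

The proof, in Appendix~\ref{app:confidence}, fits a pilot model on rows chosen by the barrier method of Batson, Spielman and Srivastava~\cite{batson2012} and then corrects it by sampling the residual.
Approximating first and sampling the remainder is a classical Monte Carlo device.
The closest uses that we know are Krieg's for $L_2$-approximation~\cite{krieg2019} and Kunsch and Rudolf's for integration with high confidence~\cite{kunsch2019}, where a factor $\sqrt{\log(1/\delta)}$ also appears.
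Table~\ref{tab:summary} collects the resulting budgets.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Form of \eqref{eq:Q} & Earlier bound & This paper\\
\midrule
Constant probability & $O(k_\lambda/\eps^2)$ \cite{cohen2016,devvrit2021} & $\Theta(k_\lambda/\eps)$\\
Mean square & $O(k_\lambda/\eps^2)$ \cite{cohen2016} & $\lceil2k_\lambda/(\sqrt{27}\,\eps)\rceil$, sharp constant\\
Probability $1-\delta$, i.i.d.\ from $p$ & $O(k_\lambda\log(2d/\delta)/\eps^2)$ \cite{cohen2017,mendoza2025} & $\Theta(k_\lambda\log(1/\delta)/\eps)$\\
Probability $1-\delta$, any method & $O(k_\lambda/\eps^2)$ \cite{cohen2016} & $\Theta\big(\frac{k_\lambda}{\eps}\min\{\sqrt{\log(1/\delta)},\frac1\eps\}\big)$\\
\bottomrule
\end{tabular}
\caption{Worst-case number of labels for $k_\lambda\ge1$ and unrestricted $d$.}
\label{tab:summary}
\end{table}

\section{Conclusion}

With noiseless linear labels, the full-data ridge model can be recovered at the rate $k_\lambda/m$, whereas training on a weighted subset is limited to $\sqrt{k_\lambda/m}$.
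We found the exact minimax constant in mean square and the optimal order at every confidence level.
Independent ridge leverage sampling is optimal up to a constant factor in mean square, provided that the unlabelled points take part in the fit.
Our rule attaining $\frac4{27}$ comes from a convex duality argument, and we do not know whether a closed-form rule attains the same constant.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

All appendices use the following coordinates. Put
\[
\zmat:=\xmat\amat^{-1/2},\qquad \z_i:=\amat^{-1/2}\x_i,\qquad \vvec:=\amat^{1/2}\tlin .
\]
Then $\hmat=\zmat\zmat^\top\preceq\imat$, $\|\z_i\|_2^2=\ell_i^{(\lambda)}$ and $\amat^{1/2}\tstar=\zmat^\top\yvec$.
Noiseless labels are $\yvec=\zmat\vvec$, with $\|\vvec\|_2=\|\tlin\|_\amat$.
An imputation rule has error
\begin{equation}\label{eq:error}
\|\that-\tstar\|_\amat=\|\zmat^\top(\imat-\lmat)\yvec\|_2 .
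\end{equation}
For lower bounds we may prescribe $\hmat$.
If $0\prec\hmat\prec\imat$, the square matrix $\xmat=\sqrt\lambda\,\hmat^{1/2}(\imat-\hmat)^{-1/2}$ has $\zmat=\hmat^{1/2}$.
Every $\yvec\in\R^n$ then equals $\xmat\tlin$ for some $\tlin$, and
\begin{equation}\label{eq:realize}
\|\tlin\|_\amat^2=\yvec^\top\hmat^{-1}\yvec,\qquad \|\tstar\|_\amat^2=\yvec^\top\hmat\yvec .
\end{equation}

Let $\mathcal L_m$ be the set of $n\times n$ matrices with at most $m$ nonzero columns.
Let $e_s$ be the elementary symmetric polynomial of degree $s$, with $e_0=1$ and $e_{-1}=0$.
For $\kappa\in(0,\infty)^N$ with $N>m$, let $\kappa_{-j}$ be $\kappa$ without its $j$-th entry, and define
\begin{equation}\label{eq:pirho}
\pi_j:=\frac{\kappa_j\,e_{m-1}(\kappa_{-j})}{e_m(\kappa)}\in(0,1),\qquad
\rho_j:=\kappa_j(1-\pi_j)=\frac{\kappa_j\,e_m(\kappa_{-j})}{e_m(\kappa)} .
\end{equation}
Note that $\sum_j\pi_j=m$.

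We begin with the expected residual of volume sampling.
The formula is known (see Belhadji, Bardenet and Chainais~\cite{belhadji2020}, and~\cite{deshpande2006} for its trace), and we include a short proof.

\begin{lemma}[Residual of volume sampling]\label{lem:volume}
Let $\kmat=\sum_{j=1}^N\kappa_j\uvec_j\uvec_j^\top\in\R^{n\times n}$ with $\kappa_j>0$ and orthonormal $\uvec_j$.
If $N\le m$, some $\lmat\in\mathcal L_m$ has $(\imat-\lmat)\kmat(\imat-\lmat)^\top=0$.
If $N>m$, there is a random $\lmat\in\mathcal L_m$ with
\[
\E\,(\imat-\lmat)\kmat(\imat-\lmat)^\top=\sum_{j=1}^N\rho_j\uvec_j\uvec_j^\top .
\]
\end{lemma}

\begin{proof}
Let $\bmat\in\R^{n\times N}$ have columns $\sqrt{\kappa_j}\,\uvec_j$, so that $\kmat=\bmat\bmat^\top$.
For $S\subset[n]$ with $\kmat_{S,S}$ invertible, define $\lmat_S\yvec:=\kmat_{:,S}\kmat_{S,S}^{-1}\yvec_S$.
Let $\pmat_S$ be the orthogonal projection of $\R^N$ onto the row space of the submatrix $\bmat_S$.
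Then $\lmat_S\bmat=\bmat\pmat_S$, and hence
\[
(\imat-\lmat_S)\kmat(\imat-\lmat_S)^\top=\bmat(\imat-\pmat_S)\bmat^\top .
\]
If $N\le m$, let $S$ index a basis of the rows of $\bmat$, so that $\pmat_S=\imat$ (take $\lmat=0$ if $\kmat=0$).

If $N>m$, draw $S$ of size $m$ with probability $\det(\kmat_{S,S})/e_m(\kappa)$.
For $\wvec\in\R^N$, the matrix determinant lemma gives
\[
\det\big(\bmat_S(\imat+\wvec\wvec^\top)\bmat_S^\top\big)=\det(\kmat_{S,S})\,(1+\wvec^\top\pmat_S\wvec),
\]
and the left side vanishes when $\kmat_{S,S}$ is singular.
Summed over $S$, the left side is $e_m$ of the eigenvalues of $\bmat(\imat+\wvec\wvec^\top)\bmat^\top$.
This matrix has the same nonzero eigenvalues as $\diag(\kappa)^{1/2}(\imat+\wvec\wvec^\top)\diag(\kappa)^{1/2}$, whose principal $m\times m$ minors sum to
\[
\sum_{|J|=m}\Big(\prod_{j\in J}\kappa_j\Big)\Big(1+\sum_{j\in J}w_j^2\Big)=e_m(\kappa)\Big(1+\sum_j\pi_jw_j^2\Big).
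\]
Therefore $\E\,\pmat_S=\diag(\pi)$, which proves the claim.
\end{proof}

The constant $\frac4{27}$ comes from the next lemma.

\begin{lemma}[Sharp residual inequality]\label{lem:key}
For $N>m\ge1$ and $\kappa,t\in(0,\infty)^N$,
\[
\sum_jt_j\rho_j\;\le\;\frac{4}{27m^2}\Big(\sum_jt_j\Big)^2\sum_j\frac{\kappa_j}{t_j}.
\]
\end{lemma}

\begin{proof}
\noindent\textbf{A common scale.}
Put $a_j:=\rho_j/\pi_j=e_m(\kappa_{-j})/e_{m-1}(\kappa_{-j})$ and $b_j:=\frac32\rho_j$.
We claim that a single number $\mu>0$ lies between $a_j$ and $b_j$ for every $j$.
Take $i\neq j$ with $\kappa_i\le\kappa_j$, and let $f_s$ be $e_s$ of the other $N-2$ entries. Then
\[
\rho_j-\rho_i=\frac{(\kappa_j-\kappa_i)f_m}{e_m(\kappa)}\ge0,
\qquad
a_i-a_j=\frac{(\kappa_j-\kappa_i)(f_{m-1}^2-f_mf_{m-2})}{e_{m-1}(\kappa_{-i})\,e_{m-1}(\kappa_{-j})}\ge0,
\]
where $f_{m-1}^2\ge f_mf_{m-2}$ follows from Newton's inequalities.
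Thus $b_i\le b_j$ and $a_j\le a_i$.
It follows that $\min(a_i,b_i)\le\max(a_j,b_j)$ for every ordered pair $(i,j)$, so $\mu:=\max_i\min(a_i,b_i)$ has the required property.

\medskip\noindent\textbf{A bound for each coordinate.}
By the choice of $\mu$, the number $r_j:=\rho_j/\mu$ lies between $\pi_j$ and $\frac23$.
The concave function $s\mapsto s(\frac43-s)$ is largest at $s=\frac23$, so
\[
r_j\big(\tfrac43-r_j\big)\ge\pi_j\big(\tfrac43-\pi_j\big)\ge3\pi_j^2(1-\pi_j).
\]
The last step uses the identity $\frac43-s-3s(1-s)=3(s-\frac23)^2$.
Since $\kappa_j=\mu r_j/(1-\pi_j)$, we obtain
\begin{equation}\label{eq:coordinate}
\kappa_j\big(\tfrac43\mu-\rho_j\big)\ge3\mu^2\pi_j^2>0 .
\end{equation}

\medskip\noindent\textbf{Summation.}
Let $E:=\sum_jt_j\rho_j$, $F:=\sum_j\kappa_j/t_j$ and $T:=\sum_jt_j$.
By Cauchy--Schwarz and \eqref{eq:coordinate},
\[
F\,\big(\tfrac43\mu T-E\big)=\Big(\sum_j\frac{\kappa_j}{t_j}\Big)\Big(\sum_jt_j\big(\tfrac43\mu-\rho_j\big)\Big)\ge\Big(\sum_j\sqrt3\,\mu\pi_j\Big)^2=3\mu^2m^2 .
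\]
The AM--GM inequality gives $E\,(\frac43\mu T-E)\le\frac49\mu^2T^2$.
Dividing the second bound by the first yields $E/F\le4T^2/(27m^2)$.
\end{proof}

To pass from a known covariance to a worst-case vector we use a form of the minimax principle.

\begin{lemma}[Duality]\label{lem:duality}
Let $\mathcal G\subset\R^{p\times q}$ be closed and let $\pmat\in\R^{q\times q}$ be positive semidefinite.
Suppose that for each $\cmat\succeq0$ some $\gmat\in\mathcal G$ has $\Tr(\gmat\cmat\gmat^\top)\le\Tr(\pmat\cmat)$.
Then there is a random $\gmat\in\mathcal G$, taking finitely many values, with $\E\,\gmat^\top\gmat\preceq\pmat$.
\end{lemma}

\begin{proof}
Let $\mathcal Q$ be the convex set of symmetric matrices that dominate some convex combination of matrices $\gmat^\top\gmat$ with $\gmat\in\mathcal G$.
We first check that $\mathcal Q$ is closed. Let $\qmat_s\to\qmat$ with $\qmat_s\succeq\sum_jw_{sj}\gmat_{sj}^\top\gmat_{sj}$.
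By Carath\'eodory's theorem we may use $q^2+1$ terms, and along a subsequence $w_{sj}\to w_j$ for every $j$.
If $w_j>0$, then $(\gmat_{sj})_s$ is bounded, and along a further subsequence it converges to some $\gmat_j\in\mathcal G$.
Discarding the other terms, which are positive semidefinite, gives $\qmat\succeq\sum_{w_j>0}w_j\gmat_j^\top\gmat_j$. Hence $\qmat\in\mathcal Q$.

If $\pmat\notin\mathcal Q$, strict separation provides a symmetric $\cmat$ with $\Tr(\cmat\pmat)<\inf_{\qmat\in\mathcal Q}\Tr(\cmat\qmat)$.
As $\mathcal Q$ is closed under adding positive semidefinite matrices, $\cmat\succeq0$. This contradicts the hypothesis.
\end{proof}

The last lemma supplies the lower bounds in mean square.

\begin{lemma}[Unread signs]\label{lem:signs}
Suppose that $\ell_i^{(\lambda)}=\ell$ for all $i\le N$. Let $y_1,\dots,y_N$ be independent and uniform on $\{\pm\alpha\}$, and let all other labels be zero.
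Then every $m$-label method has $\E\|\that-\tstar\|_\amat^2\ge\alpha^2\ell\,(N-m)$, where the expectation includes $\yvec$.
\end{lemma}

\begin{proof}
Condition on the internal randomness of the method and on the labels that it reads. This fixes $\that$.
At least $N-m$ signs are unread, and they remain independent and uniform.
The conditional covariance of $\amat^{1/2}\tstar=\sum_iy_i\z_i$ therefore has trace at least $\alpha^2\ell\,(N-m)$.
\end{proof}

We can now combine the four lemmas.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\noindent\textbf{Upper bound.}
Let $c:=\frac4{27}(k_\lambda/m)^2$ and $\mathcal G:=\{\zmat^\top(\imat-\lmat)\zmat:\lmat\in\mathcal L_m\}$.
This set is a finite union of affine subspaces, so it is closed.
Fix a $d\times d$ matrix $\cmat\succeq0$ and apply Lemma~\ref{lem:volume} to $\kmat:=\zmat\cmat\zmat^\top$.
For $\gmat=\zmat^\top(\imat-\lmat)\zmat$,
\[
\Tr(\gmat\cmat\gmat^\top)=\Tr\big(\hmat(\imat-\lmat)\kmat(\imat-\lmat)^\top\big).
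\]
This is zero if $\rank\kmat\le m$.
Otherwise its expectation is $\sum_jt_j\rho_j$, where $t_j:=\uvec_j^\top\hmat\uvec_j$ and $\sum_jt_j\le\Tr\hmat=k_\lambda$.
Each $\uvec_j$ lies in the range of $\hmat$, so $t_j>0$ and, by Cauchy--Schwarz, $1/t_j\le\uvec_j^\top\hmat^+\uvec_j$.
Since $\zmat^\top\hmat^+\zmat$ is an orthogonal projection,
\[
\sum_j\frac{\kappa_j}{t_j}\le\Tr(\hmat^+\kmat)=\Tr(\zmat^\top\hmat^+\zmat\,\cmat)\le\Tr\cmat .
\]
Together with Lemma~\ref{lem:key}, this shows that in both cases
\begin{equation}\label{eq:bayes}
\E\Tr(\gmat\cmat\gmat^\top)\le c\Tr\cmat .
\end{equation}
In particular, some $\gmat\in\mathcal G$ meets this bound.
Lemma~\ref{lem:duality} with $\pmat=c\,\imat$ now yields a random $\lmat\in\mathcal L_m$ with $\E\|\zmat^\top(\imat-\lmat)\zmat\vvec\|_2^2\le c\|\vvec\|_2^2$ for all $\vvec$.
By \eqref{eq:error}, this is \eqref{eq:main}.

\medskip\noindent\textbf{Lower bound.}
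Let $n:=3m/2$, $\tau:=k/n\in(0,1)$ and $\hmat:=\tau\imat_n$.
Draw $\yvec$ uniformly from $\{\pm\sqrt{\tau/n}\}^n$, so that $\|\tlin\|_\amat=1$ by \eqref{eq:realize}.
By Lemma~\ref{lem:signs},
\[
\E\|\that-\tstar\|_\amat^2\ge\tau^2\,\frac{n-m}{n}=\frac{4k^2}{9m^2}\cdot\frac13=\frac4{27}\Big(\frac km\Big)^2 .
\]
For at least one fixed $\yvec$, the mean squared error is no smaller than this average.
\end{proof}

\paragraph{Computing the rule}
Online gradient ascent~\cite{zinkevich2003} makes the duality step constructive.
Fix $\eta\in(0,\frac12)$, and let $\Gamma:=2cd/\eta$, $J:=\lceil4d^2/\eta^4\rceil$ and $\beta:=1/(\Gamma\sqrt J)$.
Let $\Delta:=\{\dmat\succeq0:\Tr\dmat=1\}$ and $\dmat_1:=\imat/d$.
In round $s\le J$, put $\cmat_s:=(1-\eta)\dmat_s+\eta\imat/d$.
Repeat the sampling behind \eqref{eq:bayes} until it returns an $\lmat_s$ for which $\qmat_s:=\gmat_s^\top\gmat_s$ satisfies $\Tr(\cmat_s\qmat_s)\le(1+\eta)c$.
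By Markov's inequality, the expected number of trials is at most $1+1/\eta$.
Then let $\dmat_{s+1}$ be the Frobenius projection of $\dmat_s+\beta\qmat_s$ onto $\Delta$.

We have $\|\qmat_s\|_F\le\Tr\qmat_s\le\Gamma$ and $\Tr(\dmat_s\qmat_s)\le\frac{1+\eta}{1-\eta}c$.
For any $\dmat\in\Delta$, telescoping $\|\dmat_s-\dmat\|_F^2$ gives
\[
\sum_{s\le J}\Tr\big((\dmat-\dmat_s)\qmat_s\big)\le\frac1{2\beta}+\frac{\beta J\Gamma^2}2=\Gamma\sqrt J\le\eta cJ .
\]
Hence $\frac1J\sum_s\qmat_s\preceq(1+5\eta)c\,\imat$, and a uniformly chosen $\lmat_s$ satisfies \eqref{eq:main} up to the factor $1+5\eta$.
Volume sampling takes polynomially many arithmetic operations~\cite{deshpande2010}, and each projection takes one symmetric eigendecomposition, which we count as a polynomial-time primitive.

\section{Proof of Proposition~\ref{prop:span}}\label{app:span}

\begin{proof}
Rescaling $\xmat$ reduces the claim to $\lambda=1$.
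Let $b:=2m$, and let $\fvec_{a,i}$, for $a\in[k]$ and $0\le i\le b$, be an orthonormal basis of $\R^{k(b+1)}$.
Take the rows $(\fvec_{a,0}+\fvec_{a,i})/\sqrt{2b}$ for $a\in[k]$ and $i\in[b]$. Then $k_\lambda\le\|\xmat\|_F^2=k$.

The vectors $\wvec_a:=\fvec_{a,0}+\frac1b\sum_{i=1}^b\fvec_{a,i}$ are orthogonal eigenvectors of $\xmat^\top\xmat$, with eigenvalue $\sigma:=\frac12(1+\frac1b)\in[\frac12,1]$ and squared norm $1+\frac1b$.
For $\tlin:=\sum_a\wvec_a$ we get $\|\tlin\|_\amat^2\le4k$ and $\tstar=\frac\sigma{1+\sigma}\tlin$, where $\frac\sigma{1+\sigma}\ge\frac13$.

Suppose that $m_a$ rows are selected from block $a$, with $\sum_am_a\le m$.
The selected vectors $\fvec_{a,0}+\fvec_{a,i}$ have Gram matrix $\imat+\one\one^\top$, and each has inner product $1+\frac1b$ with $\wvec_a$.
The squared distance from $\wvec_a$ to their span is therefore
\[
\Big(1+\frac1b\Big)-\Big(1+\frac1b\Big)^2\frac{m_a}{1+m_a}=\Big(1+\frac1b\Big)\frac{1-m_a/b}{1+m_a}\ge\frac1{2(1+m_a)} .
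\]
The blocks are orthogonal and $\amat\succeq\imat$. By convexity, every $\theta$ in the span of the selected rows satisfies
\[
\|\theta-\tstar\|_\amat^2\ge\frac1{18}\sum_a\frac1{1+m_a}\ge\frac{k^2}{18(k+m)}\ge\frac{k^2}{36m}\ge\frac k{144m}\|\tlin\|_\amat^2 .\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:spectrum}}\label{app:spectrum}

\begin{proof}
\noindent\textbf{Inequality \eqref{eq:dist}.}
Let $\mathbf\Pi$ be the orthogonal projection onto $V_r$.
We apply Lemma~\ref{lem:duality} to the closed set $\{\zmat^\top(\imat-\lmat):\lmat\in\mathcal L_m\}$, with $\pmat:=\frac{k^{(m+1)}}{m+1-r}(\imat-\mathbf\Pi)$.
By \eqref{eq:error}, it suffices to show that for every $n\times n$ matrix $\kmat\succeq0$, the rule of Lemma~\ref{lem:volume} satisfies
\[
\E\Tr\big(\hmat(\imat-\lmat)\kmat(\imat-\lmat)^\top\big)\le\Tr(\pmat\kmat).
\]
The left side is zero if $\rank\kmat\le m$.
Otherwise order the $\kappa_j$ decreasingly, and set $\nu:=e_{m+1}(\kappa)/e_m(\kappa)$ and $q_j:=\rho_j/\nu$.
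By \eqref{eq:pirho}, $q_j=\kappa_je_m(\kappa_{-j})/e_{m+1}(\kappa)\in[0,1]$ and $\sum_jq_j=m+1$.
Ky Fan's maximum principle bounds the left side:
\[
\nu\sum_jq_j\,\uvec_j^\top\hmat\uvec_j\le\nu\,k^{(m+1)}.
\]
It remains to bound $\nu$, for which we recover an inequality of Guruswami and Sinop~\cite{guruswami2012}:
\[
(m+1-r)\,\nu\le\nu\sum_{j>r}q_j=\sum_{j>r}\rho_j\le\sum_{j>r}\kappa_j\le\Tr\big((\imat-\mathbf\Pi)\kmat\big).
\]
The last step is Ky Fan's principle again.

\medskip\noindent\textbf{Bounds \eqref{eq:spec} and \eqref{eq:noise}.}
For $r=\lfloor m/2\rfloor$, both $m+1-r$ and $r+1$ are at least $m/2$.
Since $\dist(\zmat\vvec,V_r)^2\le\tau_{r+1}\|\vvec\|_2^2$, we get \eqref{eq:spec}.
If $m\ge4k_\lambda$, then $\tau_{r+1}\le k_\lambda/(r+1)\le2k_\lambda/m\le\frac12$.
The identity $\xmat\xmat^\top=\lambda\hmat(\imat-\hmat)^{-1}$ gives
\[
\dist(\xmat\tlin,V_r)^2\le\frac{\lambda\tau_{r+1}}{1-\tau_{r+1}}\|\tlin\|_2^2\le\frac{4\lambda k_\lambda}m\|\tlin\|_2^2,
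\]
and \eqref{eq:noise} follows from the triangle inequality.

\medskip\noindent\textbf{Lower bound.}
By the Schur--Horn theorem, some symmetric $2m\times2m$ matrix has eigenvalues $\tau_1,\dots,\tau_{2m}$ and constant diagonal $\ell:=k^{(2m)}/(2m)$.
Let $\hmat$ be its direct sum with $\diag(\tau_{2m+1},\dots,\tau_n)$.
Apply Lemma~\ref{lem:signs} with $N=2m$ and $\alpha^2=\tau_{2m}/(2m)$.
Then $0<\|\tlin\|_\amat\le1$ by \eqref{eq:realize}, and the average squared error is at least $\alpha^2\ell m=k^{(2m)}\tau_{2m}/(4m)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:iid}}\label{app:iid}

For the tail bound we use the hyperbolic cosine method of Pinelis~\cite{pinelis1994}, in the following form.

\begin{lemma}[One-step exponential bound]\label{lem:cosh}
If $\dvec\in\R^d$ is a random vector with $\E\,\dvec=0$ and $\|\dvec\|_2\le1$, then for each $\wvec\in\R^d$,
\[
\E\cosh\|\wvec+\dvec\|_2\le\cosh\|\wvec\|_2\cdot\exp\big((e-2)\,\E\|\dvec\|_2^2\big).
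\]
\end{lemma}

\begin{proof}
The function $\varphi(\wvec)=\cosh\|\wvec\|_2$ is smooth.
Its Hessian has eigenvalues $\cosh\|\wvec\|_2$ and $\sinh\|\wvec\|_2/\|\wvec\|_2$, both at most $\varphi(\wvec)$.
Also, $\varphi(\wvec+a\dvec)\le e^a\varphi(\wvec)$ for $a\in[0,1]$. By Taylor's formula,
\[
\varphi(\wvec+\dvec)\le\varphi(\wvec)+\nabla\varphi(\wvec)^\top\dvec+\varphi(\wvec)\|\dvec\|_2^2\int_0^1(1-a)e^a\,da .
\]
The integral equals $e-2$. Take expectations and use $1+x\le e^x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
\noindent\textbf{The error is a martingale.}
The estimator is linear in $\tlin$, so we may assume $\|\vvec\|_2=1$.
Let $\mmat:=\zmat^\top\zmat=\imat-\lambda\amat^{-1}$ and $\uvec_t:=\z_{i_t}/\|\z_{i_t}\|_2$, so that $\E\,\uvec_t\uvec_t^\top=\mmat/k_\lambda$.
With $\hvec_t:=\vvec-\amat^{1/2}\theta_t$, the recursion \eqref{eq:kaczmarz} reads $\hvec_t=(\imat-\uvec_t\uvec_t^\top)\hvec_{t-1}$.
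Hence
\begin{equation}\label{eq:telescope}
s_t:=(\uvec_t^\top\hvec_{t-1})^2=\|\hvec_{t-1}\|_2^2-\|\hvec_t\|_2^2
\qquad\text{satisfies}\qquad\sum_{t=1}^ms_t\le1
\end{equation}
on every sample path.
Since $\amat^{1/2}\tstar=\mmat\vvec$ and $\amat^{1/2}\theta_m=\sum_{t=1}^m\uvec_t\uvec_t^\top\hvec_{t-1}$,
\[
\amat^{1/2}(\that-\tstar)=\frac{k_\lambda}m\sum_{t=1}^m\dvec_t,\qquad
\dvec_t:=\big(\uvec_t\uvec_t^\top-\mmat/k_\lambda\big)\hvec_{t-1}.
\]
Write $\E_{t-1}$ for expectation given $i_1,\dots,i_{t-1}$, and put $\bar s_t:=\E_{t-1}s_t$.
Then $\E_{t-1}\dvec_t=0$ and $\E_{t-1}\|\dvec_t\|_2^2\le\bar s_t$.
So $\that$ is unbiased, and $\E\|\sum_t\dvec_t\|_2^2\le\E\sum_ts_t\le1$ by \eqref{eq:telescope}. This is the mean square bound.

\medskip\noindent\textbf{Tail bound.}
Both $\uvec_t\uvec_t^\top$ and $\mmat/k_\lambda$ lie between $0$ and $\imat$, so $\|\dvec_t\|_2\le1$.
Let $\gamma:=1-1/e$.
By Lemma~\ref{lem:cosh}, and by the inequality $e^{-s}\le1-\gamma s$ on $[0,1]$, the processes
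\[
\cosh\Big\|\sum_{j\le t}\dvec_j\Big\|_2\cdot\exp\Big(-(e-2)\sum_{j\le t}\bar s_j\Big)
\qquad\text{and}\qquad
\exp\Big(\sum_{j\le t}(\gamma\bar s_j-s_j)\Big)
\]
are supermartingales that start at $1$.
By Markov's inequality, with probability at least $1-\delta$ both are at most $2/\delta$ at $t=m$.
On this event, \eqref{eq:telescope} gives $\sum_t\bar s_t\le\gamma^{-1}\log(2e/\delta)$, and therefore
\[
\Big\|\sum_{t=1}^m\dvec_t\Big\|_2\le\log\frac4\delta+\frac{e-2}\gamma\log\frac{2e}\delta\le3\log\frac6\delta .
\]

\medskip\noindent\textbf{Lower bound.}
Let $n:=\lfloor k/(2\eps)\rfloor$, so that $n\ge\max\{4,k/(4\eps)\}$.
Take $\hmat:=\tau\imat_n$ with $\tau:=k/n\in[2\eps,\frac12]$. Then $p$ is uniform.
Consider the two inputs $\vvec=\pm(1,0,\dots,0)^\top$.
Their labels differ only at index $1$, and their ridge solutions are at $\amat$-distance $2\tau>2\eps$.
If index $1$ is never drawn, the estimator sees the same data on both inputs and fails on at least one.
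Thus $2\delta\ge(1-1/n)^m\ge e^{-2m/n}$, which gives $m\ge\frac n2\log\frac1{2\delta}\ge\frac k{8\eps}\log\frac1{2\delta}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:confidence}}\label{app:confidence}

We first select the rows for the pilot model by a one-sided version of the barrier argument of~\cite{batson2012}.

\begin{lemma}[Deterministic pilot]\label{lem:pilot}
Let $k\ge k_\lambda$ and let $s\ge4k$ be an integer.
There is $S\subset[n]$ with $|S|\le s$ such that, for all $\tlin$, the minimum-norm interpolant $\theta_S:=\xmat_S^+\yvec_S$ satisfies
\[
\|\yvec-\xmat\theta_S\|_2^2\le\frac{4k}s\,\lambda\|\tlin\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\sig:=\xmat^\top\xmat$ and $\gamma:=1/(2k)$.
Call $\bmat$ \emph{admissible} if $\bmat\succ0$ and $\Tr(\sig\bmat^{-1})\le k$. The matrix $\amat$ is admissible.
We claim that if $\bmat$ is admissible, then so is $\bmat-\gamma\sig+w\x_i\x_i^\top$ for some $i$ and some $w>0$.

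Admissibility implies $\sig\preceq k\bmat$, so $\dmat:=\bmat-\gamma\sig\succ0$.
Let $\nu_j$ be the eigenvalues of $\dmat^{-1/2}\sig\dmat^{-1/2}$, and put
\[
a:=\sum_j\nu_j=\sum_i\x_i^\top\dmat^{-1}\x_i>0,\qquad
b:=\sum_j\nu_j^2=\sum_i\x_i^\top\dmat^{-1}\sig\dmat^{-1}\x_i>0 .
\]
We have $\sum_j\nu_j/(1+\gamma\nu_j)=\Tr(\sig\bmat^{-1})\le k$.
Cauchy--Schwarz then gives $a^2\le k(a+\gamma b)<ka+b$, that is, $a-b/a<k$.
Choose $\x_i\ne0$ with $\x_i^\top\dmat^{-1}\sig\dmat^{-1}\x_i\ge(b/a)\,\x_i^\top\dmat^{-1}\x_i$.
By the Sherman--Morrison formula,
\[
\Tr\big(\sig(\dmat+w\x_i\x_i^\top)^{-1}\big)=a-\frac{\x_i^\top\dmat^{-1}\sig\dmat^{-1}\x_i}{1/w+\x_i^\top\dmat^{-1}\x_i},
\]
which is less than $k$ for large $w$. This proves the claim.

Apply the claim $s$ times, starting from $\amat$, and let $S$ be the set of indices used.
Then $\amat-s\gamma\sig+\sum_{i\in S}w_i\x_i\x_i^\top\succ0$ for some weights $w_i$.
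The vector $\hvec:=\tlin-\theta_S$ is the orthogonal projection of $\tlin$ onto $\ker\xmat_S$, so
\[
(s\gamma-1)\|\xmat\hvec\|_2^2\le\lambda\|\hvec\|_2^2\le\lambda\|\tlin\|_2^2 .
\]
Finally, $s\gamma-1\ge s/(4k)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:confidence}]
\noindent\textbf{Deterministic upper bounds.}
The labels of a basis of the rows determine $\yvec$, so $m^\star\le d$.
Next, let $B:=\sqrt\lambda\|\tlin\|_2$, take $S$ from Lemma~\ref{lem:pilot}, and put $\rvec:=\yvec-\xmat\theta_S$. Then
\begin{equation}\label{eq:split}
\amat^{1/2}\tstar=\zmat^\top\xmat\theta_S+\zmat^\top\rvec,\qquad \|\rvec\|_2^2\le4kB^2/s .
\end{equation}
The first term is known once $\yvec_S$ has been read.
Dropping the second term causes an error of at most $\|\rvec\|_2$, which is at most $\eps B$ for $s=\lceil4k/\eps^2\rceil$.

\medskip\noindent\textbf{Randomized upper bound.}
We may now assume $\sqrt{\log(1/\delta)}\le1/\eps$. Set
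\[
J:=\lceil8\log(1/\delta)\rceil,\qquad s:=\lceil12k\sqrt J/\eps\rceil,\qquad b:=\lceil12k/(\eps\sqrt J)\rceil .
\]
Let $\gvec_1,\dots,\gvec_J$ be independent, each an average of $b$ independent copies of $r_i\z_i/p_i$ with $i\sim p$.
Each copy costs one label. Then $\E\,\gvec_j=\zmat^\top\rvec$ and
\[
\E\|\gvec_j-\zmat^\top\rvec\|_2^2\le\frac{k_\lambda\|\rvec\|_2^2}b\le\frac{4k^2B^2}{sb}\le\omega^2,\qquad\omega:=\frac{\eps B}6 .
\]
By Markov's inequality, each $\gvec_j$ is within $2\omega$ of $\zmat^\top\rvec$ with probability at least $\frac34$.
By Hoeffding's inequality, more than half of them are, except with probability $e^{-J/8}\le\delta$.

We combine the estimates by the metric median of Nemirovski and Yudin (see~\cite{hsu2016}).
For each $j$, find the smallest ball centred at $\gvec_j$ that contains more than half of the estimates, and select the $\gvec_j$ with the smallest radius.
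On the event above, this radius is at most $4\omega$, and the ball contains an estimate within $2\omega$ of $\zmat^\top\rvec$.
The selected vector is thus within $6\omega=\eps B$ of $\zmat^\top\rvec$, and we substitute it into \eqref{eq:split}.
The number of labels is at most $s+bJ\le24k\sqrt J/\eps+1+J$.
This is $O(k\sqrt{\log(1/\delta)}/\eps)$, because $\sqrt J=O(1/\eps)$ and $k\ge1$.

\medskip\noindent\textbf{The hard instance.}
Let $h_0$ be the largest integer with $4^{-h_0-1}>\delta$, or $h_0:=\infty$ if $\delta=0$.
Since $\delta\le\frac1{20}$, we have $h_0\ge1$. For $\delta>0$ we also have $\delta\ge4^{-h_0-2}\ge64^{-h_0}$, so $h_0\ge\log(1/\delta)/\log64$.
Define
\[
g:=\min\{\lfloor k\rfloor,\lfloor d/4\rfloor\},\qquad
q:=\Big\lfloor\min\Big\{\frac d{4g},\ \frac{\sqrt{h_0}}{9\eps},\ \frac1{81\eps^2}\Big\}\Big\rfloor\ge1,\qquad
h:=\min\{h_0,q\}.
\]
Put $N:=4q$. Let $\hmat$ be block diagonal with $g$ blocks of size $N$, each having eigenvalue $\frac12$ on the all-ones vector and eigenvalue $\frac1{2N}$ on its orthogonal complement.
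Then $k_\lambda\le g\le k$ and $n=gN\le d$.
Append zero columns to the corresponding $\xmat$ to reach $d$ columns, and let $\tlin$ vanish on the new coordinates.

Choose a block uniformly, a uniform subset $I$ of size $h$ inside it, and a uniform sign. Let $\yvec:=\pm\one_I/\sqrt{2Nh}$.
By \eqref{eq:realize},
\[
\|\tlin\|_\amat^2\le2N\|\yvec\|_2^2=1,\qquad
\|\tstar\|_\amat^2\ge\frac{(\one^\top\yvec)^2}{2N}=\frac h{64q^2}\ge\Big(\frac{9\eps}8\Big)^2 .
\]
The last step holds for $h=h_0$ because $q\le\sqrt{h_0}/(9\eps)$, and for $h=q$ because $q\le1/(81\eps^2)$.
Hence no output satisfies \eqref{eq:Q} for both signs.

\medskip\noindent\textbf{Lower bound.}
Consider an $m$-label method with $m\le gq=n/4$, and fix its internal randomness.
Let $S$ be the set of indices that it reads when every answer is zero.
At least half of the blocks contain at most $N/2$ elements of $S$. Since $h\le N/4$,
\[
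\Pr[I\cap S=\emptyset]\ge\frac12\prod_{i=0}^{h-1}\frac{N/2-i}{N-i}\ge\frac12\,4^{-h}.
\]
On this event the method sees only zeros, whatever the sign, so it fails for at least one sign.
Averaging over its randomness, it fails with probability at least $4^{-h-1}>\delta$ on the random input, and hence on some fixed input.
Therefore $m^\star>gq$.
If $g=\lfloor d/4\rfloor$, then $gq\ge d/8$. Otherwise $g=\lfloor k\rfloor\ge k/2$, and
\[
gq\ge\frac12\min\Big\{\frac d4,\ \frac{k\sqrt{h_0}}{18\eps},\ \frac k{162\eps^2}\Big\}.\qedhere
\]
\end{proof}

\end{document}
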